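# $\ell_1$-Norm Minimization with a Gaussian Matrix Takes $\log_{3/2}\ln n+O(1)$ Linear Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Sun wrote the $\ell_1$-regularized least-squares problem as a semismooth system of $n$ equations. Newton methods for this system, like interior point and reweighted least-squares methods, solve linear systems whose matrix is $A^TA$ plus a diagonal matrix. We determine how many such solves a random instance requires. We assume that $A$ is an $m\times n$ Gaussian matrix with $m/n\to\delta\in(0,1)$, that the regularization parameter and the Gaussian noise variance are fixed and positive, and that the signal is bounded with a prescribed limiting distribution. The diagonals are nonnegative, have at most $m-\sqrt n$ zero entries, and may be chosen by any adaptive rule. In this model, with high probability, $\log_{3/2}\ln n+O(1)$ solves are necessary and sufficient to compute the exact minimizer. Until the last $O(1)$ solves, the optimal root-mean-square error after $t$ solves is $\exp(-\Theta((3/2)^t))$. The upper bound is attained by a smoothing Newton method with a corrected linearization point.

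## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\rho>0$. This paper concerns the cost of solving

$$\min_x\ f(x)+\rho\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}$$

the basic reconstruction problem of compressed sensing. Wu and Sun [1] showed that, for every $\tau>0$, its solutions are the zeros of the semismooth mapping

$$H^\tau_i(x)=\max\{\tau(\nabla_if(x)-\rho),\ \min\{x_i,\ \tau(\nabla_if(x)+\rho)\}\}. \tag{1.2}$$

They applied derivative-free projection methods to (1.2), since dense data make interior point methods expensive.

The alternative is to pay for linear systems and hope that few are needed. Semismooth Newton methods [2, 3] have been developed for (1.1) in [4–6], as have interior point methods [7]. Reweighted least squares [8] is a related approach. The Newton methods converge superlinearly near the solution, and on the piecewise affine system (1.2) one Newton step is exact once the correct piece is known. These local results do not say how the number of steps grows with $n$.

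Known lower bounds address other questions. Some concern worst-case instances for second-order or path-following methods [9, 10]. Others count matrix-vector products for linear problems [11, 12], or bound the statistical error of first-order methods on random data [13, 14]. To our knowledge, no lower bound was known for arbitrary adaptive methods that solve Newton systems exactly on a random instance of (1.1).

We study the following operation. An algorithm chooses $p,q,r\in\mathbb R^n$ with $p_i,q_i\ge0$, $p_i+q_i=1$, and at most $m-\sqrt n$ of the $p_i$ equal to zero. It receives the solution $x$ of

$$p\circ x+q\circ\nabla f(x)=r, \tag{1.3}$$

together with $Ax-b$ and $\nabla f(x)$. Here $\circ$ is the entrywise product. We call this a *solve*, and we call the special case $q=0$ a *gradient evaluation*. The algorithm has no other access to $A$ and $b$. All other computation is free.

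For the noisy Gaussian model of Section 2, we prove two results, both with high probability.

* If $t\le\log_{3/2}\ln n-C$, every algorithm that makes $t$ solves, with boundedly many gradient evaluations per solve, has root-mean-square error at least $\exp(-C(3/2)^t)$ (Theorem 4.2).
* One algorithm, whose coefficients depend only on $n$ and the model parameters, has error at most $\exp(-c(3/2)^t)$ after $O(1)$ gradient evaluations and $t$ solves. It finds the exact minimizer within $\log_{3/2}\ln n+C$ solves (Theorem 5.5).

The exponent has a simple origin. When the error is $e$, a fraction of order $e$ of the coordinates lie so near a kink of (1.2) that their side is undetermined. Any linearization is wrong by about $e$ on these coordinates, so the next squared error is about $e^3$.

The main difficulty is that a solve multiplies $A$ by a vector that itself depends on all of $A$. The Gaussian conditioning used for matrix-vector products [11, 15, 16] therefore does not apply directly. We compute the conditional law by the Kac–Rice formula [17]. Each solve turns out to reveal one vector whose law is dominated by a Gaussian law up to a negligible factor. The computation passes through the auxiliary problem of the Gaussian min-max theorem [18]. We also use ideas from approximate message passing [19, 20] and its nonasymptotic analysis [21].

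Section 2 describes the model, and Section 3 analyzes adaptive solves. Section 4 proves the lower bound. Section 5 gives the algorithm and its convergence, and Section 6 draws consequences for compressed sensing.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_n=\|x\|/\sqrt n$, $\operatorname{dist}_n$ for the corresponding distance, $M=A^TA$ and $L=\ln n$.

## 2. Preliminaries

Fix $\delta\in(0,1)$, $\sigma>0$, $\rho>0$ and a bounded random variable $X$ that is not identically zero. Let $m=\lfloor\delta n\rfloor$, let $A$ have independent $N(0,1/m)$ entries, and let

$$b=Ax^\circ+\xi,\qquad \xi\sim N(0,\sigma^2I_m),$$

with $\xi$ independent of $A$. The signal $x^\circ$ is deterministic and *admissible*: $\|x^\circ\|_\infty\le\|X\|_\infty$, and its empirical distribution is within Wasserstein-1 distance $n^{-1/3}$ of the law of $X$.

Positive constants $c,C$ depend only on $\delta,\sigma,\rho$ and the law of $X$, and may change from line to line. We take $n$ large. "With high probability" (w.h.p.) means with probability at least $1-L^C/n$, uniformly over admissible signals.

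Let $\eta(w)=\operatorname{sign}(w)(|w|-\theta)_+$ and $Z\sim N(0,1)$. Bayati and Montanari [20, Section 1] show that there are $s,\theta>0$ with

$$s^2=\sigma^2+\frac1\delta\mathbb E\big(\eta(X+sZ)-X\big)^2,\qquad \rho=\theta\Big(1-\frac\alpha\delta\Big),\qquad \alpha=\mathbb P(|X+sZ|>\theta). \tag{2.1}$$

In particular, $0<\alpha<\delta$. From now on,

$$\tau=\frac{\theta}{\rho}=\frac1{1-\alpha/\delta},\qquad \omega(x)=x-\tau\nabla f(x),\qquad H(x)=H^\tau(x)=x-\eta(\omega(x)).$$

We denote a minimizer of (1.1) by $\hat x$ and put $\hat w=\omega(\hat x)$, so that $\hat x=\eta(\hat w)$.

Fix $\alpha<\alpha_1<\alpha_2<\delta$ and $\varepsilon_1>0$ with $\mathbb P(|X+sZ|\ge\theta-3\varepsilon_1)<\alpha_1$. A vector is *regular* if at most $\alpha_1n$ of its entries have modulus at least $\theta-\varepsilon_1$. Part (c) below adapts a stability argument of [20].

**Proposition 2.1.** *With high probability the following hold.*

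(a) *$\|A\|\le2+\delta^{-1/2}$, $\|A\|_F^2\ge n/2$, $\|\xi\|_n\le C$, and $\|Ad\|\ge c\|d\|$ whenever $d$ has at most $\alpha_2n$ nonzero entries.*

(b) *If $\Theta$ is diagonal with entries in $[0,1]$, at most $\alpha_1n$ of them nonzero, then $J_\Theta=I-\Theta(I-\tau M)$ satisfies $\|J_\Theta^{-1}\|\le C$.*

(c) *If $\omega(x)$ is regular and $\epsilon=\|H(x)\|_n+\|H(x')\|_n\le c$, then $\|x-x'\|_n\le C\epsilon$.*

*Proof.* (a) The first three bounds are standard. For a fixed unit vector, $\mathbb P(\|Ad\|\le2c)\le(4c)^m$. The sparse unit vectors have a $c/(2+\delta^{-1/2})$-net of size at most $2^n(C/c)^{\alpha_2n}$. Since $\alpha_2<\delta$, a union bound applies for small $c$.

(b) Let $J_\Theta d=\varrho$ and let $S$ be the support of $\Theta$. Then $d-\varrho$ is supported on $S$, and

$$(\Theta_{SS}^{-1}-I+\tau M_{SS})(d-\varrho)_S=((I-\tau M)\varrho)_S.$$

The matrix on the left is at least $cI$ by (a).

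(c) Put $y=\eta(\omega(x))$ and $z=(\omega(x)-y)/\theta\in\partial\|y\|_1$. Then $\|\nabla f(y)+\rho z\|\le C\|H(x)\|$. Define $y',z'$ likewise. Let $d=y'-y$ and $S=\{i:|\omega_i(x)|\ge\theta-\varepsilon_1\}$. Outside $S$ we have $y_i=0$ and $|z_i|\le1-\varepsilon_1/\theta$. Hence

$$\|Ad\|^2+c\|d_{S^c}\|_1\le\langle Md+\rho(z'-z),d\rangle\le C\epsilon\sqrt n\,\|d\|. \tag{2.2}$$

Delete from $d$ the entries in $S$ and the $\lfloor(\alpha_2-\alpha_1)n\rfloor$ largest other entries. What remains has norm at most $C\|d_{S^c}\|_1/\sqrt n\le C\epsilon\|d\|$. For small $\epsilon$, (a) therefore gives $\|Ad\|\ge c\|d\|$. Now (2.2) yields $\|d\|_n\le C\epsilon$. ∎

## 3. Linear Solves and Their Distribution

The matrix $B=[A,\ \xi/(\sigma\sqrt m)]$ has independent $N(0,1/m)$ entries. For $x\in\mathbb R^n$ put

$$\bar x=(x-x^\circ,\,-\sigma\sqrt m)\in\mathbb R^{n+1},\qquad\text{so that}\quad B\bar x=Ax-b.$$

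We write $[y]$ for the first $n$ coordinates of $y\in\mathbb R^{n+1}$, and identify $d\in\mathbb R^n$ with $(d,0)$.

Consider any adaptive process that makes at most $L^2$ queries. It may know $x^\circ$. A query is either an instance of (1.3) or a *direct query* of a vector in $\mathbb R^{n+1}$. Let $V$ be spanned by the vectors $\bar x$ of the answers and by the directly queried vectors, and let $U=BV$. The *record* contains the internal randomness, the answers, the restriction of $B$ to $V$, and the restriction of $B^T$ to $U$. Each query may depend on the whole record.

Whenever $V$ grows, let $v_j$ be the new Gram–Schmidt vector. Let $u_j$ be the normalized component of $Bv_j$ orthogonal to $u_1,\dots,u_{j-1}$; we show below that this component is nonzero almost surely. Define

$$h_j=\sqrt m\,(B^Tu_j-v_j),\qquad \Gamma=\frac1{\sqrt m}\sum_jh_jv_j^T .$$

Then $B=\sum_ju_j(v_j+h_j/\sqrt m)^T+G$, where $G:V^\perp\to U^\perp$ is the unobserved block. Consequently,

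$$B^TBy=(I+\Gamma)(I+\Gamma^T)y\qquad(y\in V). \tag{3.1}$$

The vector $h_j$ is orthogonal to $v_1,\dots,v_{j-1}$. Let $g_j$ be $h_j$ plus an independent standard Gaussian vector in their span, and add $g_j$ to the record. When the process ends, we pad the list with independent standard Gaussian vectors.

**Lemma 3.1.** *Let $P,Q,K$ be positive semidefinite with $P+Q=I$. Let $G$ have $d\le m$ independent rows with law $N(0,\Pi/m)$, where $\Pi$ is an orthogonal projector. Put $T=\det(P+Q(K+G^TG))$. Then $T\ge0$ and, for every $\beta>0$,*

$$\mathbb ET\le\max_{0\le j\le d}\frac{d!}{(d-j)!\,(m\beta)^j}\ \det(P+Q(K+\beta\Pi)). \tag{3.2}$$

*If $\mathbb ET>0$, then for all integers $\nu\ge1$,*

$$\|T/\mathbb ET\|_{L^\nu}\le(3m)^\nu,\qquad \mathbb E\ln(T/\mathbb ET)\ge-2\ln(3m). \tag{3.3}$$

*Proof.* Suppose first that $Q$ is invertible. Expand the determinant into principal minors in an eigenbasis of $Q^{-1}P+K$. For $Y=\Pi Y\Pi$, this gives

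$$\det(P+Q(K+Y))=\sum_Ec_E\det(E^TYE),$$

where $c_E\ge0$ and each $E$ has orthonormal columns in the range of $\Pi$. If $E$ has $j\le d$ columns, then $\det(E^TG^TGE)$ is distributed as $m^{-j}\chi^2_d\chi^2_{d-1}\cdots\chi^2_{d-j+1}$, with independent factors. If $j>d$, it vanishes. Termwise comparison proves (3.2).

Moreover, $T/\mathbb ET$ is a convex combination of such products, each normalized to have mean one. We have $\mathbb E(\chi_i^2/i)^\nu\le e^{\nu^2/i}$ and $\mathbb E\ln(\chi^2_i/i)\ge-2/i$. Minkowski's inequality and the concavity of the logarithm give (3.3).

A singular $Q$ is handled by passing to the limit, using the reverse Fatou lemma for the last inequality. ∎

**Proposition 3.2.** *Condition on the record at any time. Consider an event concerning the later vectors $g_j$ that would have probability at most $\exp(-L^8)$ if they were independent standard Gaussian vectors. Its actual conditional probability is at most $2L^2/n$.*

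*Proof.* **Reduction of a query.** Let $k=\dim V$. Equation (1.3) is the optimality condition for minimizing

$$f(x)+\sum_{q_i>0}\frac{p_ix_i^2/2-r_ix_i}{q_i}\quad\text{subject to } x_i=r_i\text{ when }q_i=0.$$

This problem is almost surely strictly convex. Let $y$ be the component of $\bar x$ in $V^\perp$. The objective is $\frac12\|Gy\|^2$ plus a function known from the record. Minimizing with $y$ fixed leaves $\frac12\|Gy\|^2+\Phi(y)$, where $\Phi$ is a known convex quadratic on an affine subspace. Diagonalizing $\Phi$, we find that $y$ solves

$$Py+QG^TGy=r', \tag{3.4}$$

with known $r'$ and known positive semidefinite $P,Q$ satisfying $P+Q=I$. The answer $x$ is a known function of $y$. A direct query corresponds to $Q=0$.

Directions in $\ker P$ come from vectors supported on $\{i:p_i=0\}$. Thus $\dim\ker P\le m-\sqrt n<m-k$. If $r'=0$, then $y=0$ and the query reveals nothing. Otherwise $y\neq0$. In that case $Gy\ne0$ almost surely, because $G$ is injective on the span of $\{y:Py=r'\}$.

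**The law of the answer.** Suppose for the moment that $G$ is Gaussian. Parametrize the solutions of $Py+Qa=r'$ by

$$y(z)=r'+Qz,\qquad a(z)=r'-Pz.$$

Then (3.4) says that $z$ is the unique zero of $G^TGy(z)-a(z)$. Let $\pi_y$ be the density of $G^TGy$ for fixed $y\ne0$. The Kac–Rice (coarea) formula gives the joint law of $(z,G)$ as

$$\det(P+QG^TG)\ \pi_{y(z)}(a(z))\,dz\ \ \mathbb P\big(dG\mid G^TGy(z)=a(z)\big) \tag{3.5}$$

on the set $\langle y(z),a(z)\rangle>0$. Under the last conditional law, $G=u\ell^T+G'$. Here $\ell=a/\langle y,a\rangle^{1/2}$, the unit vector $u\in U^\perp$ is uniform, and $G'$ is Gaussian between the orthogonal complements of $y$ and $u$. The new record is equivalent to the old one together with $(z,u)$, and $G^TG=\ell\ell^T+G'^TG'$.

If $G$ has a density relative to the Gaussian law, that density simply multiplies (3.5). By induction, the density of the unobserved block given the record is therefore proportional to a product of $k$ determinants of the form in Lemma 3.1. Hölder's inequality, Jensen's inequality and (3.3) show that

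$$\text{this density has } L^2\text{ norm at most }(3m)^{4k^2}. \tag{3.6}$$

**The law of the new vector $h$.** Again let $G$ be Gaussian. Put $d=m-k-1$, $v=y/\|y\|$, $h=\sqrt m(\ell-v)$ and $\beta=\langle\ell,v\rangle=\|Gv\|$. Then $a=F(y,h)$, where

$$F(y,h)=\nabla\psi_h(y),\qquad \psi_h(y)=\tfrac12\big(\|y\|+\langle h,y\rangle/\sqrt m\big)_+^2,\qquad \partial_yF=\ell\ell^T+\beta(I-vv^T).$$

The map $z\mapsto h(z)$ is injective. Indeed, let $z,z'$ give the same $h$. Then

$$\langle a-a',y-y'\rangle=-\langle P(z-z'),Q(z-z')\rangle\le0.$$

Since $\psi_h$ is convex and is differentiable at both points, this forces $a=a'$. By homogeneity, $\psi_h(y)$ and $\psi_h(y')$ both equal the conjugate value $\psi_h^*(a)$. The identity $a=\sqrt{2\psi_h(y)}\,(v+h/\sqrt m)$ now gives $v=v'$, and then $y=y'$. Hence $z=y-a=z'$.

For fixed $y$, the component of $h$ orthogonal to $v$ is standard Gaussian, and $\sqrt m\beta$ is an independent $\chi_{d+1}$ variable. So, for fixed $y$, the density of $h$ is the standard Gaussian density $\phi(h)$ times

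$$b_0(\beta)=\frac{\sqrt{2\pi}\,m^{-d/2}e^{m/2}}{2^{(d-1)/2}\,((d-1)/2)!}\,(m\beta)^de^{-m\beta},$$

where factorials are interpreted through the gamma function. Thus $\pi_y(a)=\phi(h)b_0(\beta)/|\det\partial_hF|$.

Differentiating $F(y(z),h(z))=a(z)$ gives

$$|\det h'(z)|=\det(P+Q\,\partial_yF)/|\det\partial_hF|.$$

We change variables in (3.5) and apply (3.2) with $K=\ell\ell^T$. The density of $h$ at the solution of (3.4), divided by $\phi(h)$, is then at most

$$b_0(\beta)\max_j\frac{d!}{(d-j)!(m\beta)^j}\le2\Big(\frac2m\Big)^{d/2}e^{m/2}\,(d/2)!\le5\sqrt m\,e^{(k+1)/2}. \tag{3.7}$$

The first inequality uses the duplication formula and the fact that a Poisson probability is at most one. The second uses Stirling's formula.

**Conclusion.** Let $R_j$ be the actual conditional density of $g_j$, given the preceding record, relative to the standard Gaussian law. By (3.6), (3.7) and conditional Jensen, $\int R_j^2\phi\le\exp(CL^5)$. This integral is the actual conditional mean of $R_j(g_j)$. Outside an event of probability $L^2/n$, we therefore have $R_j(g_j)\le n\exp(CL^5)$ for all $j$. Integrating successively, the remaining probability is at most $\exp(CL^7)\exp(-L^8)$. ∎

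For a coefficient vector $\lambda$, write $h_\lambda=[\sum_j\lambda_jh_j]$ and $Z_\lambda=\sum_j\lambda_jZ_j$, where the $Z_j$ are standard normal variables, independent of each other and of $X$.

**Lemma 3.3.** *Prescribe at most $n$ functions $\psi:\mathbb R^3\to\mathbb R$, each with a constant $\Lambda$ such that $|\psi(0)|\le\Lambda$ and $|\psi(u)-\psi(u')|\le\Lambda(1+\|u\|+\|u'\|)^2\|u-u'\|$. With high probability, $\|h_j\|_\infty\le2L^5$ and $\|g_j-h_j\|\le L^2$ for all $j$, and*

$$\Big|\frac1n\sum_i\psi\big(x_i^\circ,(h_\lambda)_i,(h_{\lambda'})_i\big)-\mathbb E\psi(X,Z_\lambda,Z_{\lambda'})\Big|\le\Lambda n^{-3/10} \tag{3.8}$$

*for all prescribed $\psi$ and all $\|\lambda\|,\|\lambda'\|\le L$.*

*Proof.* The bound on $g_j-h_j$ is a chi-square tail bound. For independent Gaussian $g_j$, all entries are at most $L^5$ in modulus except with probability $\exp(-L^9)$. After this truncation, Hoeffding's inequality bounds the probability of a deviation $\Lambda n^{-1/3}$ by $\exp(-n^{1/4})$. Take a union bound over the functions and over an $n^{-1}$-net of coefficients, which has size $\exp(CL^3)$. Proposition 3.2 transfers these estimates to the actual $g_j$. Finally, replacing $g_j$ by $h_j$ and the empirical law of $x^\circ$ by that of $X$ costs at most $\Lambda L^Cn^{-1/3}$. ∎

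In particular, $\|\Gamma\|\le C$. Applying (3.8) to tent functions of dyadic widths gives

$$c\epsilon n\le\#\{i:|(x^\circ-h_\lambda)_i\mp\theta|\le\epsilon\}\le C\epsilon n \tag{3.9}$$

for $s/2\le\|\lambda\|\le2s$ and $n^{-1/10}\le\epsilon\le C$.

For $\bar x\in V$, define the *Gaussian field*

$$W(x)=x^\circ-[\Gamma\bar x]=x^\circ-h_{\lambda(x)},\qquad \lambda_j(x)=\langle\bar x,v_j\rangle/\sqrt m. \tag{3.10}$$

It does not change when more queries are made, and $\|\lambda(x)\|^2=\sigma^2+\|x-x^\circ\|^2/m$.

**Proposition 3.4.** *There is a constant $\kappa\in(0,1/10)$ with the following property. Any process with at most $L^2/2$ queries can be continued by at most $L$ direct queries so that, w.h.p., the last queried point $x^*$ and $w^*=W(x^*)$ satisfy*

$$\big|\|\lambda(x^*)\|-s\big|\le n^{-1/4},\qquad \|x^*-\hat x\|_n+\|w^*-\hat w\|_n\le n^{-\kappa}. \tag{3.11}$$

*Moreover, w.h.p. the minimizer $\hat x$ is unique, every $w$ with $\|w-\hat w\|_n\le c$ is regular, and*

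$$\|x-\hat x\|_n\le C\|H(x)\|_n\quad\text{whenever }\|H(x)\|_n\le c. \tag{3.12}$$

*Proof.* We continue with a form of approximate message passing [19]. Choose $x^{(0)}$ with $\sigma^2+\|x^{(0)}-x^\circ\|^2/m=s^2$. Query $\bar x^{(l)}$, and put $x^{(l+1)}=\eta(W(x^{(l)}))$ and $\lambda^{(l)}=\lambda(x^{(l)})$.

By (2.1) and (3.8),

$$\big|\|\lambda^{(l+1)}\|-s\big|\le C\big|\|\lambda^{(l)}\|-s\big|+Cn^{-3/10}.$$

Hence these deviations are at most $n^{-1/4}$ for $l\le l_0=\lfloor c_1L\rfloor$, if $c_1$ is small.

If $Z',Z''$ are centered and jointly Gaussian, each with variance $s^2$, then

$$\mathbb E\big(\eta(X+Z')-\eta(X+Z'')\big)^2\le\alpha\,\mathbb E(Z'-Z'')^2.$$

This follows from the Hermite expansion, the inequality $1-r^j\le j(1-r)$ for $|r|\le1$, and $\mathbb E\eta'(X+sZ)^2=\alpha$. Put $D_l=\|\lambda^{(l+1)}-\lambda^{(l)}\|^2=\|x^{(l+1)}-x^{(l)}\|^2/m$. By (3.8),

$$D_{l+1}\le(\alpha/\delta)D_l+Cn^{-1/4}.$$

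Thus $D_{l_0-1}\le n^{-c}$.

Gaussian integration by parts gives $\mathbb E[Z_j(\eta(X-Z_\lambda)-X)]=-\lambda_j\,\mathbb P(|X-Z_\lambda|>\theta)$. By (3.8) again,

$$\big\|\Gamma^T\bar x^{(l+1)}+(\alpha/\delta)\bar x^{(l)}\big\|_n\le CLn^{-1/4}.$$

For $x^*=x^{(l_0)}$, it follows that $(I+\Gamma^T)\bar x^*=\bar x^*/\tau+O(n^{-c})$ in the norm $\|\cdot\|_n$. By (3.1),

$$\tau\nabla f(x^*)=x^*-w^*+O(n^{-c}).$$

Therefore $\omega(x^*)=w^*+O(n^{-c})$ and $\|H(x^*)\|_n\le n^{-c}$.

By (3.8) and the choice of $\varepsilon_1$, every vector within a small constant distance of $w^*$ is regular. Apply Proposition 2.1(c) first to $(x^*,\hat x)$ and then to $(\hat x,x)$. This gives (3.11), (3.12) and uniqueness. ∎

## 4. A Lower Bound for All Algorithms

In this section a solve may have up to $L$ right-hand sides $r$, chosen simultaneously, with the same $p,q$. We measure progress by

$$e=\operatorname{dist}_n(\bar{\hat x},V).$$

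**Lemma 4.1.** *Consider a process with at most $L^2/2$ queries, and fix one of its steps. Let $e$ and $e^+$ be the values before and after that step. With high probability, $e\ge n^{-\kappa/2}$ implies*

$$e^+\ge c\,e^{3/2}\ \text{ for a solve},\qquad e^+\ge c\,e\ \text{ for a gradient evaluation}.$$

*Proof.* Condition on the record before the step. Let $V$ and $V^+$ be the spaces before and after it, and put

$$\mathcal Ty=p\circ[y]+q\circ A^TBy.$$

A new answer satisfies $\mathcal T\bar x=r-p\circ x^\circ$. Hence the affine space $\mathcal K=p\circ x^\circ+\mathcal TV^+$ is determined *before* the step. Its dimension is at most $L^2$.

Define $\varphi_i(w)=p_i\eta(w)-q_i(w-\eta(w))/\tau$. Since $\nabla f(\hat x)=(\hat x-\hat w)/\tau$, we have $\varphi(\hat w)=p\circ x^\circ+\mathcal T\bar{\hat x}$. Therefore

$$\operatorname{dist}_n(\varphi(\hat w),\mathcal K)\le Ce^+. \tag{4.1}$$

The left side does not depend on whether the step is actually performed. To bound it below, we continue the process as in Proposition 3.4 instead. Split $\lambda(x^*)$ into old coefficients $\lambda$ and new coefficients $\lambda'$. Then

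$$\hat w=w^\circ-\sum_j\lambda_j'g_j+O(n^{-\kappa}),\qquad w^\circ=x^\circ-h_\lambda,\qquad \epsilon:=\|\lambda'\|=e/\sqrt\delta+O(n^{-\kappa}). \tag{4.2}$$

First fix $\lambda,\lambda'$ with $s^2/2\le\|\lambda\|^2+\epsilon^2\le2s^2$ and $\epsilon\ge n^{-1/10}$. Suppose that the new $g_j$ are independent Gaussian vectors, so that $\sum_j\lambda'_jg_j=\epsilon g$ with $g$ standard Gaussian. For a large constant $C_0$, the set

$$I=\{i:|w_i^\circ-\theta|\le C_0\epsilon\}$$

has at least $c\epsilon n$ elements. This follows from (3.9) if $\epsilon\le s/2$, and from $\|w^\circ\|_n\le C$ otherwise. These bounds concern only the old record and hold w.h.p. for all such $\lambda$ simultaneously.

The slopes of $\varphi_i$ on the two sides of $\theta$ are $p_i$ and $-q_i/\tau$. One of them has modulus at least $1/(2\tau)$. For $i\in I$, the density of $w_i^\circ-\epsilon g_i$ is at least $c/\epsilon$ on an interval of length $c\epsilon$ on each side of $\theta$. Hence

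$$\operatorname{Var}\varphi_i(w_i^\circ-\epsilon g_i)\ge c\epsilon^2\qquad(i\in I).$$

The coordinates are independent, and each has variance at most $\epsilon^2$. The mean squared Euclidean distance from $\varphi(w^\circ-\epsilon g)$ to $\mathcal K$ is thus at least $c\epsilon^2|I|-\epsilon^2L^2$. The distance is an $\epsilon$-Lipschitz function of $g$, so Gaussian concentration gives

$$\mathbb P\Big(\operatorname{dist}_n(\varphi(w^\circ-\epsilon g),\mathcal K)\le c\epsilon\sqrt{|I|/n}\Big)\le\exp(-c|I|). \tag{4.3}$$

A union bound over an $n^{-1}$-net, of size $\exp(CL^3)$, makes this estimate uniform in $\lambda,\lambda'$. Proposition 3.2 transfers it to the actual $g_j$. Combining it with (4.1) and (4.2) gives $Ce^+\ge ce^{3/2}-Cn^{-\kappa}$, which proves the first assertion.

For a gradient evaluation, $\varphi_i=\eta$. The variance bound then holds on $I=\{i:w_i^\circ\ge\theta-C_0\epsilon\}$, and (3.8) gives $|I|\ge cn$. The same argument yields $e^+\ge ce$. ∎

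**Theorem 4.2.** *In the model of Section 2, for every $K$ there is a constant $C_K$ such that the following holds for $t\le\log_{3/2}\ln n-C_K$. Let a randomized adaptive algorithm, which may know $x^\circ$, make $t$ solves. Let it make $K_0$ gradient evaluations initially and $K_j$ after the $j$th solve, where $\sum_jK_j(2/3)^j\le K$. Then its output $x$ satisfies, w.h.p.,*

$$\|x-\hat x\|_n\ge\exp\big(-C_K(3/2)^t\big).$$

*Proof.* Append a gradient evaluation at the output, so that the final value of $e$ is at most $\|x-\hat x\|_n$. The number of queries is $O(L\ln L)$. Initially $V=\{0\}$ and $e\ge\sigma\sqrt{m/n}$.

By Lemma 4.1, as long as $e\ge n^{-\kappa/2}$, a solve changes $\ln(1/e)$ to at most $\frac32\ln(1/e)+C$, and a gradient evaluation increases it by at most $C$. Hence $\ln(1/e)\le C(1+K)(3/2)^t$ throughout. For large $C_K$ this is at most $\kappa L/2$, so the hypothesis of the lemma persists. A union bound over the $O(L)$ steps completes the proof. ∎

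## 5. The Algorithm and Its Convergence

A semismooth Newton step linearizes $\eta$ at $\omega(x)$. We linearize at the field $W(x)$ instead. Its error is Gaussian, so it cannot concentrate on the few coordinates near the kinks.

If $x_0,\dots,x_k$ are the answers so far, define $\gamma_{kj}$ by

$$\sum_j\langle\bar x_k,v_j\rangle u_j=\sum_{j\le k}\gamma_{kj}B\bar x_j.$$

Since $(I+\Gamma)v_j=B^Tu_j$,

$$W(x_k)=x_k-\sum_{j\le k}\gamma_{kj}\nabla f(x_j). \tag{5.1}$$

The coefficients involve the unknown signal. We replace them by numbers $\tilde\gamma_{kj}$, defined successively in $k$. Fix one admissible reference signal, such as a vector of quantiles of $X$. Let $\tilde\gamma_{kj}$ be a median of $\gamma_{kj}$ when the algorithm is run on the model with that signal, taking $\gamma_{kj}=0$ when it is undefined. These numbers depend only on $n$ and the model parameters.

Let $\eta_\mu(w)=\frac1{2\mu}\int_{-\mu}^\mu\eta(w+u)\,du$, a smoothing of Chen–Mangasarian type [22]. Let $\tau_0=(2+\delta^{-1/2})^{-2}$.

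**Algorithm 5.1** (corrected smoothing Newton method). Choose positive constants $C_1,\mu,k_0,\varepsilon,\vartheta$. Draw independent vectors $\zeta_k\sim N(0,I_n)$ and set $x_0=\varepsilon\zeta_0$.

*Step 1.* For $k<k_0$, put $x_{k+1}=x_k-H^{\tau_0}(x_k)+\varepsilon\zeta_{k+1}$. Evaluate the gradient at each of these points. Set $k=k_0$ and $\mu_k=\mu$.

*Step 2.* While $\mu_k>n^{-\vartheta}$, put

$$w_k=x_k-\sum_{j\le k}\tilde\gamma_{kj}\nabla f(x_j),\qquad\Theta_k=\operatorname{diag}\eta_{\mu_k}'(w_k),$$

and let $x_{k+1}$ solve

$$x=\eta_{\mu_k}(w_k)+\Theta_k\big(\omega(x)-w_k\big)+\mu_k^2\zeta_{k+1}. \tag{5.2}$$

Set $\mu_{k+1}=C_1\mu_k^{3/2}$ and increase $k$ by one.

*Step 3.* While $H(x_k)\ne0$, put $\Pi_k=\operatorname{diag}(\mathbf 1\{|\omega_i(x_k)|>\theta\})$ and

$$x_{k+1}=x_k-J_{\Pi_k}^{-1}H(x_k), \tag{5.3}$$

and increase $k$ by one.

**Remark 5.2.** After scaling the rows, (5.2) and (5.3) are solves of the form (1.3), each with one right-hand side. The algorithm aborts if too many $p_i$ vanish; the proofs below show that w.h.p. this does not happen. The vectors $\zeta_k$ serve only to keep the coefficients in (5.1) well conditioned.

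**Lemma 5.3.** *For suitable constants, w.h.p. $\|x_k-\hat x\|_n\le\mu_k$ for every $k$ from $k_0$ to the end of Step 2.*

*Proof.* The constant $C_1$ is determined by (5.7) below. We next choose $\mu$ small, so that in particular $\mu_{k+1}\le\mu_k^{7/5}$. We then choose $k_0$ and $\varepsilon$, and finally a small $\vartheta\le\kappa/4$. No constant $C$ below depends on $k$ or $\vartheta$. Note that $k=O(\ln L)$ and

$$k^k\prod_{k_0\le j\le k}\mu_j^{-1}\le\mu_k^{-C}. \tag{5.4}$$

We prove the following statements by induction, uniformly over admissible signals.

(i) $\|x_k-\hat x\|_n\le\mu_k$.

(ii) For $j<k$, the normalized distance from $B\bar x_{j+1}$ to the span of the earlier $B\bar x_i$ is at least $c\mu_j^2$. In Step 1 it is at least $c\varepsilon$.

(iii) $\|x_j\|_\infty+\|\nabla f(x_j)\|_\infty\le\mu_k^{-C}L^5$ for $j\le k$.

(iv) $|\gamma_{kj}-\tilde\gamma_{kj}|\le n^{-1/7}$ for $j\le k$.

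**The start.** The map $I-H^{\tau_0}$ is averaged and $\|\hat x\|_n\le C$. Its iterates from zero therefore have residual $O(k^{-1/2})$. The noise moves them by $O(k_0\varepsilon)$. By (1.2), $\|H\|\le(\tau/\tau_0)\|H^{\tau_0}\|$ pointwise. Thus (3.12) gives (i) at $k_0$ when $k_0$ is large and $\varepsilon$ is small. Also $\|B\bar x_0\|_n\ge c$. Statements (ii) and (iii) in Step 1 follow from the arguments below with $\Theta=0$.

**Statements (i)–(iii) imply (iv).** By (ii) and (5.4), the matrices with columns $\bar x_j/\sqrt n$ and $B\bar x_j/\sqrt n$ have least singular values at least $\mu_k^C$. The coefficients $\gamma_{kj}$ are obtained from their triangular QR factors. Hence they are bounded by $\mu_k^{-C}$ and are $\mu_k^{-C}$-Lipschitz in these matrices.

Let $\mathcal G$ collect the standard Gaussian variables $\sqrt mB,\zeta_0,\dots,\zeta_k$. Compare two runs, with data $(\mathcal G,x^\circ)$ and $(\mathcal G',x^{\circ\prime})$, on which all bounds obtained so far hold. Put

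$$S_j=n^{-1/2}\|\mathcal G-\mathcal G'\|+\|x^\circ-x^{\circ\prime}\|_n+\max_{i\le j}\|x_i-x_i'\|_n.$$

In Step 1, $S_{j+1}\le CS_j$. In Step 2, $\|w_j-w_j'\|_n\le\mu_j^{-C}S_j$, and

$$\|(\Theta_j-\Theta_j')(\omega(x_{j+1})-w_j)\|_n\le\mu_j^{-1}\|w_j-w_j'\|_n\,\|\omega(x_{j+1})-w_j\|_\infty.$$

Subtracting the two equations (5.2), and using (iii) and Proposition 2.1(b), gives $S_{j+1}\le\mu_j^{-C}L^5S_j$. Since $L^{5k}=n^{o(1)}$, it follows for small $\vartheta$ that

$$|\gamma_{kj}-\gamma_{kj}'|\le n^{1/50}\big(n^{-1/2}\|\mathcal G-\mathcal G'\|+\|x^\circ-x^{\circ\prime}\|_n\big). \tag{5.5}$$

For the reference signal, extend $\gamma_{kj}$ from the good event to a function of $\mathcal G$ with the same Lipschitz constant. Gaussian concentration gives $|\gamma_{kj}-\tilde\gamma_{kj}|\le n^{-1/4}$ w.h.p.

Any admissible signal is, after a permutation, within $Cn^{-1/6}$ of the reference signal in $\|\cdot\|_n$. The law of $\gamma_{kj}$ is unchanged by this permutation. Applying (5.5) with $\mathcal G=\mathcal G'$ proves (iv).

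**Statement (i) at $k+1$.** Continue the process as in Proposition 3.4, for the analysis only. By (iv), (5.1) and (3.11),

$$\Delta:=w_k-\hat w=h_\lambda+O(\mu_k^2),\qquad \lambda=\lambda(x^*)-\lambda(x_k),\qquad\|\lambda\|\le C\mu_k.$$

So $w_k$ is regular, and Proposition 2.1(b) applies to $\Theta_k$. Equation (5.2) gives

$$J_{\Theta_k}(x_{k+1}-\hat x)=\varrho+\mu_k^2\zeta_{k+1},\qquad\varrho=\eta_{\mu_k}(w_k)-\Theta_k\Delta-\eta(\hat w).$$

Write $\mathfrak m(w)=\big||w|-\theta\big|$ for the distance to the kinks. We have $|\varrho_i|\le\mu_k+|\Delta_i|$, and $\varrho_i=0$ if $\mathfrak m(\hat w_i)>\mu_k+|\Delta_i|$. Thus

$$|\varrho_i|\le\big(2\mu_k+2|\Delta_i|-\mathfrak m(\hat w_i)\big)_+. \tag{5.6}$$

The right side is Lipschitz. We may therefore replace $(\hat w,\Delta)$ by $(w^*,h_\lambda)$, at a cost $O(\mu_k^2)$ in norm, and apply (3.8) to its square.

In the resulting expectation, let $Y=X-Z_{\lambda(x^*)}$. Regress $Z_\lambda$ on $Z_{\lambda(x^*)}$. Since $X$ is bounded,

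$$|Z_\lambda|\le C\mu_k\big(1+\mathfrak m(Y)+|Z'|\big),$$

with $Z'$ standard normal and independent of $Y$. The density of $Y$ is bounded. For small $\mu$, the expectation is consequently at most

$$\mathbb E\big(C\mu_k(1+|Z'|)-\mathfrak m(Y)/2\big)_+^2\le C\mu_k^3.$$

It follows that

$$\|x_{k+1}-\hat x\|_n\le C_1\mu_k^{3/2}, \tag{5.7}$$

where $C_1$ does not depend on $\mu,k_0,\varepsilon$ once $n$ is large.

**Statement (ii) at $k+1$.** Let $P_U^\perp$ be the projector onto the complement of the earlier residuals. Given $B$ and the past, $P_U^\perp B\bar x_{k+1}$ is a fixed vector plus $\mu_k^2P_U^\perp AJ_{\Theta_k}^{-1}\zeta_{k+1}$. The matrix $P_U^\perp AJ_{\Theta_k}^{-1}$ has bounded norm and Frobenius norm at least $c\sqrt n$. Gaussian concentration proves (ii).

**Statement (iii) at $k+1$.** Let $N_k$ be $L^5$ plus the largest of the sup norms in (iii). We have

$$\nabla f(x_{k+1})=\sum_j\langle B\bar x_{k+1},u_j\rangle\,[v_j+h_j/\sqrt m].$$

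The term containing the newest $v_j$ equals $\beta$ times the component of $\bar x_{k+1}$ orthogonal to the older ones, where $c\mu_k^2\le\beta\le C$ by (ii). Each older $\sqrt n\,v_j$ is a combination of $\bar x_0,\dots,\bar x_k$ with coefficients at most $\mu_k^{-C}$. Hence

$$\nabla f(x_{k+1})=\beta x_{k+1}+R,\qquad\|R\|_\infty\le\mu_k^{-C}N_k.$$

Substituting this in (5.2) leaves a diagonal system with matrix $I-\Theta_k+\tau\beta\Theta_k$, whose entries are at least $c\mu_k^2$. Therefore $N_{k+1}\le\mu_k^{-C}N_k$, and (5.4) proves (iii).

Each induction step involves two runs. It thus multiplies the failure probability by at most a constant and adds $L^C/n$. There are $O(\ln L)$ steps, so the conclusion holds w.h.p. ∎

**Lemma 5.4.** *With high probability, Step 3 reaches $\hat x$ after a bounded number of solves.*

*Proof.* **Sparse residuals.** By Proposition 2.1(b), a step (5.3) increases the error by at most a constant factor. During any bounded number of steps, the error is therefore $O(n^{-\vartheta})$. By (3.9) and (3.11), $\omega_i(x_k)$ and $\hat w_i$ lie in the same affine piece of $\eta$ for all but $n^{1-c}$ indices. Also,

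$$H(x_{k+1})=\eta(\omega(x_k))+\Pi_k\Delta-\eta(\omega(x_k)+\Delta),\qquad\Delta=\omega(x_{k+1})-\omega(x_k).$$

Hence $H(x_{k+1})$ has at most $n^{1-c}$ nonzero entries, and $|H_i(x_{k+1})|\le|\Delta_i|$.

**Contraction.** Consider any step after the first. Put $\Pi=\Pi_k$ and $d_0=-H(x_k)/\|H(x_k)\|_n$. Continue the process as in Proposition 3.4, and then directly query the vectors $d_l$, where

$$d_{l+1}=-\Pi[\Gamma d_l],\qquad 0\le l\le l_1=\lfloor c_2L\rfloor.$$

Let $\epsilon_l=|\langle d_l,\bar x^*\rangle|/n$. The vector $d_0$ is sparse, while $x^*$ and the $h_j$ have entries at most $L^C$. Therefore $\epsilon_0+\|\Gamma^Td_0\|_n\le n^{-c}$.

Outside $n^{1-c}$ indices, $\Pi$ agrees with a ramp approximation of width $n^{-1/10}$ to $\mathbf 1\{|w_i^*|>\theta\}$. So (3.8) applies to averages involving $\Pi$, with error $n^{-c}$. In the corresponding expectations, the Gaussian variable representing $[\Gamma d_l]$ has covariance $O(\epsilon_l)$ with $Z_{\lambda(x^*)}$. Removing that component makes it independent of $(X,Z_{\lambda(x^*)})$. Using also $x^*=\eta(w^*)+O(n^{-\kappa})$, we obtain, as long as $\|d_l\|_n\le1$,

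$$\begin{aligned}
\|d_{l+1}\|_n^2&=(\alpha/\delta)\|d_l\|_n^2+O(\epsilon_l+n^{-c}),\\
\epsilon_{l+1}&\le C(\epsilon_l+n^{-c}),\\
\|\Gamma^Td_{l+1}+(\alpha/\delta)d_l\|_n&\le CL(\epsilon_l+n^{-c}).
\end{aligned}$$

For small $c_2$, it follows that $\epsilon_l\le n^{-c}$ and $\|d_l\|_n\le1$ throughout, and that $\|d_{l_1}\|_n\le n^{-c}$.

Let $d=\sum_{l\le l_1}d_l$. Summing the last estimate gives $(I+\Gamma^T)d=d/\tau+O(n^{-c})$. By (3.1),

$$(I-\tau M)d=-[\Gamma d]+O(n^{-c}),\qquad J_\Pi d=d_0+O(n^{-c}).$$

Proposition 2.1(b) now shows that $\Delta/\|H(x_k)\|_n=-[\Gamma d]+O(n^{-c})$. The entries of $[\Gamma d]$ are at most $L^C$. Restricting $\Delta$ to the support of $H(x_{k+1})$ gives

$$\|H(x_{k+1})\|_n\le n^{-c}\|H(x_k)\|_n, \tag{5.8}$$

with $c$ independent of $k$. By (3.12), a bounded number of steps achieves $\|\omega(x_k)-\hat w\|_\infty\le n^{-4}$.

**Termination.** It remains to show that $\min_i\mathfrak m(\hat w_i)\ge cn^{-3}$ w.h.p. The next step then uses the correct affine piece and is exact.

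Let $r^{(i)}(b)$ be the residual $b-Ax$ at the minimizer of (1.1) with column $A_i$ deleted. Put $a_i=\langle A_i,r^{(i)}(b)\rangle$. Given $b$ and the other columns, $A_i$ is Gaussian with covariance $(m+(x_i^\circ/\sigma)^2)^{-1}I$. Either $r^{(i)}(b)=b$, or some other column has inner product $\pm\rho$ with it. Thus $\|r^{(i)}(b)\|\ge c$ except with exponentially small probability. The conditional density of $a_i$ is then at most $C\sqrt n$. So w.h.p. $\big||a_i|-\rho\big|\ge n^{-3}$ for all $i$.

If $|a_i|<\rho$, then $\hat x_i=0$ and $\hat w_i=\tau a_i$. If $|a_i|>\rho$, we use that $r^{(i)}$ is the projection onto a convex set, and hence nonexpansive. Since $|\langle A_i,r^{(i)}(b-\hat x_iA_i)\rangle|\le\rho$, we get

$$\mathfrak m(\hat w_i)=|\hat x_i|\ge(|a_i|-\rho)/\|A_i\|^2.$$

In both cases $\mathfrak m(\hat w_i)\ge cn^{-3}$. ∎

**Theorem 5.5.** *In the model of Section 2, the constants of Algorithm 5.1 can be chosen from $\delta,\sigma,\rho$ and the law of $X$ so that the following holds w.h.p. for every admissible signal. The algorithm makes $O(1)$ gradient evaluations. Its iterate after $t$ solves satisfies*

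$$\|x-\hat x\|_n\le\exp\big(-c(3/2)^t\big).$$

*It stops at the exact minimizer after at most $\log_{3/2}\ln n+C$ solves.*

*Proof.* We have $C_1^2\mu_{k_0+t}=(C_1^2\mu)^{(3/2)^t}$, with $C_1^2\mu<1$. So Step 2 ends after $\log_{3/2}\ln n+O(1)$ solves, and Lemma 5.3 gives the error bound up to that point. By Lemma 5.4, only $O(1)$ solves follow. During these the error is $O(n^{-\vartheta})$ and $(3/2)^t=O(\ln n)$, so the same bound holds with a smaller $c$. ∎

## 6. Applications to Compressed Sensing

The model includes recovery of a signal with a fixed fraction of $\pm1$ spikes from noisy Gaussian measurements. Theorems 4.2 and 5.5 determine the cost of three natural tasks.

**Corollary 6.1.** *In the model of Section 2, allow a sufficiently large fixed number of gradient evaluations initially and after each solve. The least number of solves that succeeds with probability at least $1/2$ is*

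* *$\log_{3/2}\ln n+O(1)$ for computing $\hat x$;*
* *$\log_{3/2}\ln n+O(1)$ for computing the sign pattern of $\hat x$;*
* *$\log_{3/2}\ln\min\{n,1/\epsilon\}+O(1)$ for finding $x$ with $\|x-\hat x\|_n\le\epsilon$, uniformly in $0<\epsilon\le1/3$.*

*Proof.* The first and third statements follow directly from the two theorems. For the second, $\hat x$ has at most $\alpha_1n$ nonzero entries w.h.p., so its sign pattern determines it with one more solve. ∎

The lower bound applies to the following methods, whatever rules they use to choose their parameters, subject to the restriction on zero entries in (1.3).

* Semismooth, smoothing and regularized Newton methods for (1.2), with any $\tau>0$. Their matrices have the form $\nu I+I-\Theta+\tau\Theta A^TA$ with $\nu\ge0$.
* Reweighted least-squares methods for (1.1).
* Interior point methods for the bound-constrained form of (1.1). Their Newton matrices reduce to $A^TA$ plus a positive diagonal matrix.

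With boundedly many gradient evaluations per solve, none of these methods has an order of convergence above $3/2$ per solve uniformly in the dimension.

The results count systems, so reusing a factorization for a new, adaptively chosen right-hand side is a new solve. They do not restrict methods that read the entries of $A$. The proofs require independent Gaussian entries, and so do not cover the orthonormalized rows or the blurring operators in the experiments of [1]. The constants have not been optimized, and we make no claim about the running time of Algorithm 5.1 at practical sizes.
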